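# When Is the Midpoint Solution Optimal? Min-Max Regret with Ellipsoidal and Interval Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chassein and Goerigk showed that the midpoint solution solves the unconstrained minmax regret problem with an axis-parallel ellipsoid, although its regret is NP-hard to compute. We ask which other problems behave in this way, and answer the question for all feasible sets $\mathcal X\subseteq\{0,1\}^n$ and all full-dimensional ellipsoids. The midpoint solution is optimal for every position of the ellipsoid if and only if an exchange condition holds, which generalizes the ultrametric inequality. The same condition settles the interval case. We derive explicit answers for the unconstrained, selection, assignment and acyclic shortest path problems. For acyclic shortest paths with intervals or axis-parallel ellipsoids, the property can be tested in polynomial time.

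**Keywords:** robust optimization; minmax regret; ellipsoidal uncertainty; midpoint solution; 0/1 polytopes

## 1 Introduction

Suppose that the costs of a combinatorial problem
$$\min\{c^Tx : x\in\mathcal X\subseteq\{0,1\}^n\}$$
are only known to lie in a set $\mathcal U$ with center $\hat c$. The minmax regret problem asks for a solution that minimizes
$$Reg(x)=\max_{c\in\mathcal U}\ \max_{y\in\mathcal X}\ c^T(x-y).$$
The simplest approach ignores the uncertainty and returns a *midpoint solution*, that is, a minimizer of $\hat c^Tx$. This is a 2-approximation for intervals [KZ06] and for centrally symmetric sets [Con12]. Exact solutions are usually hard to find, and [KZ26] gives recent inapproximability results for intervals.

Chassein and Goerigk [CG16a] found an exception. If $\mathcal X=\{0,1\}^n$ and $\mathcal U$ is axis-symmetric, the midpoint solution is optimal wherever $\hat c$ lies. This covers axis-parallel ellipsoids, for which they show that evaluating the regret is NP-hard. In [CG16c], they prove midpoint optimality for the selection problem with interval widths proportional to $\hat c$. In [CG16b], they fix $\hat c$ and use mixed-integer programs to find intervals for which the midpoint solution stays optimal. We are not aware of an earlier characterization of the problems for which it is always optimal.

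In this paper we give such a characterization. Let $\mathcal U=\{\hat c+C\xi:\|\xi\|_2\le1\}$ be full-dimensional, and write $\|v\|=\|C^Tv\|_2$. We show that the midpoint solution is optimal for every $\hat c$ if and only if the following holds.

> **(E)** For all $a,b,x\in\mathcal X$ there are $z,z'\in\mathcal X$ with $z+z'=a+b$ and $\|x-z\|\ge\|a-b\|$.

If $a+b$ has no other decomposition, this is the ultrametric inequality $\|a-b\|\le\max\{\|x-a\|,\|x-b\|\}$. Sufficiency of (E) is easy. The main work lies in necessity, where we have to show that midpoint optimality forces all solutions onto one sphere.

Section 2 proves this result, transfers it to intervals, and gives an equivalent condition on adjacent solutions. Section 3 applies it to specific problems and presents the recognition algorithm. Section 4 lists open questions.

## 2 Characterization Results

### 2.1 Problem Definition

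Throughout, $Q=CC^T$ is positive definite. Lengths, balls and orthogonality refer to the inner product $\langle v,w\rangle=v^TQw$. By the Cauchy–Schwarz inequality (see also [CG16a, Lemma 1]),
$$Reg(x)=\max_{y\in\mathcal X}\left(\hat c^T(x-y)+\|x-y\|\right).\tag{1}$$
We call $(\mathcal X,Q)$ *exact* if, for every $\hat c\in\mathbb R^n$, some midpoint solution minimizes $Reg$.

Let $M(u)$ be the set of maximizers of $\langle u,\cdot\rangle$ over $\mathcal X$. These sets are the vertex sets of the faces of $\operatorname{conv}\mathcal X$, and we simply call them *faces*. Two solutions are *adjacent* if they form a face. Every point of $\mathcal X$ is a vertex, and every face is connected under adjacency.

It is convenient to work with squared distances. Set
$$q_x(u)=\max_{y\in\mathcal X}\left(\|x-y\|^2+2\langle u,y\rangle\right).$$
We call $\mathcal X$ *balanced* if $q_x(u)=q_{x'}(u)$ for all $u$ and all $x,x'\in M(u)$. Translating $\mathcal X$ changes $q_x(u)$ by an amount independent of $x$, so we may move the origin freely. Differences of solutions always remain in $\{0,\pm1\}^n$.

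**Lemma 1.** *If for every $\hat c$ all midpoint solutions have the same regret, then $\mathcal X$ is balanced.*

*Proof.* Let $f_x(u)=\max_y(\|x-y\|+\langle u,y\rangle)$. For $\hat c=-Qu$, the midpoint solutions form $M(u)$, and $Reg(x)=f_x(u)-\langle u,x\rangle$. Hence $f_x(u)$ is the same for all $x\in M(u)$. From $r^2=\sup_{\lambda>0}(2\lambda r-\lambda^2)$ for $r\ge0$ we get
$$q_x(u)=\sup_{\lambda>0}\left(2\lambda f_x(u/\lambda)-\lambda^2\right).$$
The claim follows because $M(u/\lambda)=M(u)$. ∎

**Lemma 2.** *Let $\mathcal X$ be balanced, and let $x$ and $x'=x+e$ be adjacent solutions in $M(u)$. If $y$ is the unique maximizer in $q_x(u)$, then*

- (a) *$\|x'-y\|=\|x-y\|$, or*
- (b) *$y-e\in\mathcal X$ and $\langle y-x,e\rangle=\|e\|^2$.*

*Proof.* The convex cone $\{v:x,x'\in M(v)\}$ spans the hyperplane $e^\perp$. Its points near $u$ therefore have nonempty interior in $e^\perp$. At these points,
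$$q_{x'}(v)=q_x(v)=\|x-y\|^2+2\langle v,y\rangle.$$
So one of the finitely many affine functions defining $q_{x'}$ agrees with the right-hand side on all of $e^\perp$. That is, some $y'=y+\lambda e\in\mathcal X$ satisfies $\|x'-y'\|=\|x-y\|$. As $e$ and $y'-y$ lie in $\{0,\pm1\}^n$, we have $\lambda\in\{0,\pm1\}$.

If $\lambda=0$, we obtain (a). If $\lambda=-1$, then $\|x-y+2e\|=\|x-y\|$, which gives (b).

Suppose that $\lambda=1$. From $q_{x'}(u)=q_x(u)$ we have $\|x'-y\|\le\|x-y\|$, so $\langle y-x,e\rangle>0$. Then $\|x-y'\|>\|x-y\|$ and $\langle u,y'\rangle=\langle u,y\rangle$. This contradicts the maximality of $y$. ∎

### 2.2 The Exchange Condition

**Theorem 1.** *The following statements are equivalent.*

- (i) *$(\mathcal X,Q)$ is exact.*
- (ii) *For every $\hat c$, all midpoint solutions have the same regret.*
- (iii) *$\mathcal X$ is balanced.*
- (iv) *Condition (E) holds.*
- (v) *$Reg(x)\ge Reg(\hat x)+\hat c^T(x-\hat x)$ for every $\hat c$, every midpoint solution $\hat x$ and every $x\in\mathcal X$.*

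*If they hold, then $\mathcal X$ lies on a sphere.*

*Proof.* (iv)⇒(v). Let $y$ attain the maximum in (1) for $\hat x$. Choose $z,z'\in\mathcal X$ with $z+z'=\hat x+y$ and $\|x-z\|\ge\|\hat x-y\|$. Since $\hat c^Tz'\ge\hat c^T\hat x$, we have $\hat c^Tz\le\hat c^Ty$. Thus
$$Reg(x)\ge\hat c^T(x-y)+\|\hat x-y\|=Reg(\hat x)+\hat c^T(x-\hat x).$$

(v)⇒(i) is immediate.

(i)⇒(ii). Any midpoint solution becomes the unique one after an arbitrarily small perturbation of $\hat c$. As (1) is continuous in $\hat c$, every midpoint solution minimizes the regret.

(ii)⇒(iii) is Lemma 1.

(iii)⇒(iv). We may assume $|\mathcal X|\ge2$. Consider any ball that contains $\mathcal X$. Move its center to the origin, let $R$ be its radius, and call $S=\{y\in\mathcal X:\|y\|=R\}$ its *contact set*. We use two claims, which hold for every balanced set and every such ball. Their proofs follow the main argument.

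**Claim 1.** For distinct $a,b\in S$, the face $M(a+b)$ contains $a$ and $b$, lies in $S$, and is closed under $z\mapsto a+b-z$.

**Claim 2.** Let $x\in S$, let $F\subseteq S$ be a face, and let $w$ maximize $\langle x,\cdot\rangle$ over $F$. Then $\|w-y\|\le\|x-y\|$ for all $y\in F$.

*Step 1: every contact set $S$ satisfies (E).* Let $a,b,x\in S$. The case $a=b$ is trivial. Otherwise take $F=M(a+b)$, choose $w$ as in Claim 2, and set $z=a+b-w\in F$. Then
$$\|x-z\|^2\ge\|w-z\|^2=4R^2-\|a+b\|^2=\|a-b\|^2.$$
By the implications already shown, $S$ is itself a balanced set.

*Step 2: let $A$ be the affine hull of $\mathcal X$. If the center of the ball lies in $A$ and $S$ affinely spans $A$, then the ball is the unique smallest ball containing $\mathcal X$.*

Let $m$ be the point of $\operatorname{conv}S$ nearest to the origin, and suppose $m\neq0$. Then $\langle m,y\rangle\ge\|m\|^2$ on $S$. The points with equality form a face $F$ of $S$, and $m\in\operatorname{conv}F$. As $0$ lies in the affine hull of $S$, some $x\in S$ has $\langle m,x\rangle>\|m\|^2$.

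Apply Claim 2 with $S$ in place of $\mathcal X$. Since all points of $S$ have the same norm, it gives $w\in F$ with $\langle w,y\rangle\ge\langle x,y\rangle$ for all $y\in F$. Taking a convex combination yields $\|m\|^2=\langle w,m\rangle\ge\langle x,m\rangle$, a contradiction.

Hence there is a convex combination $\sum_{y\in S}\lambda_yy=0$. For every point $p$ we get $\sum_y\lambda_y\|y-p\|^2=R^2+\|p\|^2$. Any other center therefore requires a larger radius.

*Step 3: every $x\in\mathcal X$ is a contact point of such a ball.* We use the standard lifting behind farthest-point Voronoi diagrams [ES86]. Fix the origin anywhere in $A$ and let
$$\Pi=\{(p,\rho)\in A\times\mathbb R:\ \|y\|^2\le2\langle p,y\rangle+\rho\ \text{ for all }y\in\mathcal X\}.$$
A point of $\Pi$ describes a ball with center $p$ that contains $\mathcal X$. Its tight constraints give the contact set.

The polyhedron $\Pi$ contains no line, because $\mathcal X$ affinely spans $A$. The constraint of $x$ is tight somewhere: take $p$ far out in a direction for which $x$ uniquely minimizes $\langle p,\cdot\rangle$, and take $\rho$ minimal. So this constraint is tight at a vertex of $\Pi$. At a vertex, the contact set affinely spans $A$.

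By Steps 2 and 3, the contact set of the smallest enclosing ball is all of $\mathcal X$. Step 1 now gives (E).

**Proof of Claim 1.** Let $u_\beta=a+\beta b$. We have
$$\|a-y\|^2+2\langle u_\beta,y\rangle=R^2+\|y\|^2+2\beta\langle b,y\rangle,$$
so $b$ is the unique maximizer in $q_a(u_\beta)$ for every $\beta>0$.

Note that $M(u_0)=\{a\}$, while $\langle u_\beta,b-a\rangle=(\beta-1)(R^2-\langle a,b\rangle)>0$ for $\beta>1$. Hence there is a largest $\beta$ with $a\in M(u_\beta)$, and it lies in $(0,1]$. For this $\beta$, the face $M(u_\beta)$ has more than one element. Let $a'=a+e$ be any neighbor of $a$ in it.

From $\|a'\|\le R$ we get $\langle a,e\rangle<0$. Together with $\langle u_\beta,e\rangle=0$ this gives $\langle b,e\rangle>0$. Therefore
$$\|a'-b\|^2-\|a-b\|^2=\|a'\|^2-R^2-2\langle b,e\rangle<0.$$
So case (b) of Lemma 2 applies: $b'=b-e\in\mathcal X$ and $\langle b-a,e\rangle=\|e\|^2$. Expanding the squares gives $\|a'\|^2+\|b'\|^2=2R^2$, which forces $a',b'\in S$. This in turn means $\langle b,e\rangle=-\langle a,e\rangle=\|e\|^2/2$, so $\beta=1$.

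We have shown that $a\in M(a+b)$, and that every neighbor $a'$ of $a$ in this face satisfies $a'\in S$ and $b'=a+b-a'\in S$. The points $a',b'$ are distinct, since their midpoint is interior to the ball. We can thus repeat the argument with the pair $a',b'$, which defines the same face. By connectivity, every $z\in M(a+b)$ has $z\in S$ and $a+b-z\in S$. These two points have equal norm, and hence equal inner product with their sum. So $a+b-z\in M(a+b)$.

**Proof of Claim 2.** Let $q(u)$ be the common value of $q_z(u)$ for $z\in M(u)$. The function $q$ agrees with $q_z$ on the closed polyhedral cone $\{u:z\in M(u)\}$, and these finitely many cones cover $\mathbb R^n$. Hence $q$ is continuous and piecewise affine.

Write $F=M(v)$ and $h=\max_{y\in\mathcal X}\langle v,y\rangle$. Every slope of $\tau\mapsto q(x+\tau v)$ has the form $2\langle v,y\rangle$ with $y\in\mathcal X$, and so is at most $2h$. Since $x\in M(x)$, we have $q(x)=\max_y(\|x\|^2+\|y\|^2)=2R^2$.

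For large $\tau$ we have $w\in M(x+\tau v)$. For every $y\in F$ it follows that
$$\|w-y\|^2+2\langle x,y\rangle+2\tau h\ \le\ q(x+\tau v)\ \le\ 2R^2+2\tau h.$$
Thus $\|w-y\|^2\le2R^2-2\langle x,y\rangle=\|x-y\|^2$. ∎

The theorem also settles the classical interval model.

**Corollary 1.** *Let $d_1,\dots,d_n>0$ and $Q=\operatorname{diag}(d)$. For $\mathcal U=\prod_i[\hat c_i-d_i,\hat c_i+d_i]$, the midpoint solution is optimal for every $\hat c$ if and only if $(\mathcal X,Q)$ is exact.*

*Proof.* Since $\sum_id_i|x_i-y_i|=\|x-y\|^2$, the interval regret is (1) with the distance squared. The proofs of (iv)⇒(v)⇒(i)⇒(ii) carry over unchanged. For the squared distance, (ii) is precisely (iii), with $\hat c=-2Qu$. ∎

For later use, define $I(a,b)=\{z\in\mathcal X:a+b-z\in\mathcal X\}$.

**Corollary 2.** *Let $(\mathcal X,Q)$ be exact and let $a,b,z\in\mathcal X$ with $a\ne b$.*

- (a) *$I(a,b)$ is a face. We have $\langle z-a,z-b\rangle\ge0$, with equality if and only if $z\in I(a,b)$.*
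- (b) *If $a,b$ are adjacent, then $\|a-b\|\le\max\{\|z-a\|,\|z-b\|\}$. In particular, three pairwise adjacent solutions form a triangle whose two longest sides are equal.*

*Proof.* Center the sphere at the origin. Then $\langle z-a,z-b\rangle=\langle a+b,a-z\rangle$. By Claim 1, this is nonnegative and vanishes exactly on $M(a+b)\subseteq I(a,b)$. Conversely, every face containing $a$ and $b$ contains $I(a,b)$. This proves (a). For adjacent $a,b$ it also gives $I(a,b)=\{a,b\}$, so (b) follows from (E). ∎

In particular, the sum of two non-adjacent solutions always has a second decomposition. This is the defining property of the combinatorial polytopes of Naddef and Pulleyblank [NP81].

### 2.3 A Local Condition

A *move* at $z\in\mathcal X$ is a vector $x-z$ with $x$ adjacent to $z$. If $Q$ is the covariance matrix of the costs, then $\langle e,g\rangle$ is the covariance of the cost changes caused by moves $e$ and $g$. The next theorem says that moves which can be combined must be uncorrelated, and all other pairs must have large covariance.

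**Theorem 2.** *$(\mathcal X,Q)$ is exact if and only if the following hold at every $z\in\mathcal X$.*

- (L1) *$\mathcal X$ consists exactly of the points $z+\sum_{g\in J}g$, where $J$ is a set of pairwise orthogonal moves at $z$.*
- (L2) *Any two moves $e,g$ at $z$ are orthogonal or satisfy $2\langle e,g\rangle\ge\min\{\|e\|^2,\|g\|^2\}$.*

*Proof.* Let $(\mathcal X,Q)$ be exact. By Corollary 2(a), moves at $z$ have nonnegative inner products. Moreover, if $a,b\in\mathcal X$ and $a-z\perp b-z$, then $a+b-z\in\mathcal X$. By induction on $|J|$, all points listed in (L1) are feasible.

Conversely, let $y\in\mathcal X\setminus\{z\}$, and take a neighbor $z+e$ of $z$ in the face $I(z,y)$. Then $y'=y-e\in\mathcal X$ and $e\perp y'-z$, so $y'$ is closer to $z$ than $y$ is. By induction on this distance, $y'-z$ is a sum of pairwise orthogonal moves. Their inner products with $e$ are nonnegative and sum to zero, so all of them vanish. This proves (L1).

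Suppose that (L2) fails for $x=z+e$ and $y=z+g$, so that
$$0<2\langle e,g\rangle<\min\{\|e\|^2,\|g\|^2\}.$$
By (E) there are $v,w\in\mathcal X$ with $v+w=x+y$ and $\|z-v\|\ge\|x-y\|$. As $\mathcal X$ lies on a sphere, $\|z-v\|^2+\|z-w\|^2=\|e\|^2+\|g\|^2$. Hence $\|z-w\|^2\le2\langle e,g\rangle$.

Corollary 2(b), applied to the adjacent pairs $z,x$ and $z,y$, now gives $\|w-x\|\ge\|e\|$ and $\|w-y\|\ge\|g\|$. But $w\in I(x,y)$, so
$$\|w-x\|^2+\|w-y\|^2=\|x-y\|^2<\|e\|^2+\|g\|^2,$$
a contradiction.

Now assume (L1) and (L2). We verify Theorem 1(ii). By symmetry and connectivity, it suffices to show $Reg(z)\ge Reg(x)$ for adjacent midpoint solutions $z$ and $x=z+e$. Let $y=z+\sum_{g\in J}g$ attain the maximum in (1) for $x$, with $J$ as in (L1). Then
$$\|x-y\|^2=\|e\|^2+\sum_{g\in J}\left(\|g\|^2-2\langle e,g\rangle\right),\tag{2}$$
and all $\langle e,g\rangle$ are nonnegative. If some $g\in J$ has $2\langle e,g\rangle\ge\|e\|^2$, then $\|x-y\|\le\|z-y\|$ and we are done.

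Otherwise let $J_0=\{g\in J:g\perp e\}$. By (L2), every $g\in J\setminus J_0$ has $2\langle e,g\rangle\ge\|g\|^2$. The point $y'=z+e+\sum_{g\in J_0}g$ is feasible by (L1), and (2) gives $\|z-y'\|\ge\|x-y\|$. As $\hat c^Te=0$ and $\hat c^Tg\ge0$ for all $g\in J$, we also have $\hat c^Ty'\le\hat c^Ty$. Hence $Reg(z)\ge Reg(x)$. ∎

## 3 Results for Specific Problems

By Corollary 1, every statement below about $Q=\operatorname{diag}(d)$ also holds for intervals with half-widths $d_i$.

### 3.1 The Unconstrained Combinatorial Problem

Among ellipsoids, the result of [CG16a] is sharp in two ways. It tolerates no correlation, and for almost all axis lengths it extends to no essentially different problem.

**Theorem 3.**

- (a) *$(\{0,1\}^n,Q)$ is exact if and only if $Q$ is diagonal.*
- (b) *Let $Q=\operatorname{diag}(d)$, where all subset sums of $d$ are distinct. Then $(\mathcal X,Q)$ is exact if and only if $\mathcal X=\{z+\sum_{g\in J}g:J\subseteq\Gamma\}$ for some $z$ and some set $\Gamma$ of vectors with disjoint supports.*

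*Proof.* (a) The moves are signed unit vectors. So (L1) holds exactly when $Q$ is diagonal, and (L2) is then trivial.

(b) Sets of this form satisfy (L1) and (L2). Conversely, let $(\mathcal X,Q)$ be exact. The sides of a triangle in $\mathcal X$ have distinct supports, and hence distinct lengths. By Corollary 2(b), there is no triangular face.

Every two-dimensional face of a 0/1 polytope is a triangle or a parallelogram. A polytope whose two-dimensional faces are all centrally symmetric is a Minkowski sum of segments (see [Zie95, Section 7.3]). If these segments are taken pairwise non-parallel, each is a translate of an edge, and so is given by a vector in $\{0,\pm1\}^n$. The polytope has width at most one in each coordinate, so the supports of these vectors are disjoint. ∎

### 3.2 Selection and Assignment Problems

**Theorem 4.** *Let $\mathcal X=\{x\in\{0,1\}^n:\sum_ix_i=k\}$ with $n\ge3$ and $0<k<n$. Let $Q=\operatorname{diag}(d)$ with $d_1\le\dots\le d_n$. Then $(\mathcal X,Q)$ is exact if and only if $d_1=\dots=d_{n-1}$.*

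*Proof.* A move swaps two items. Two swaps are orthogonal exactly when they involve disjoint items, so (L1) holds. For swaps on $\{h,i\}$ and $\{h,j\}$, condition (L2) reads $d_h\ge\min\{d_i,d_j\}$. Every ordered triple of distinct items occurs in this way at some solution. These inequalities all hold if and only if $d_1\ge d_{n-1}$. ∎

**Theorem 5.** *For the $N\times N$ assignment problem with $N\ge3$, no $Q$ is exact.*

*Proof.* Consider the six assignments that permute the first three indices and fix the rest. Any two differ by a single cycle, so they are pairwise adjacent. If $Q$ were exact, they would form an ultrametric space by Corollary 2(b). A finite ultrametric subset of Euclidean space is affinely independent [Lem85]. However, the three even and the three odd permutation matrices have the same sum. ∎

### 3.3 Shortest Path Problem

Let $\mathcal X$ be the set of $s$–$t$ paths in an acyclic digraph. Requiring nonnegative costs would not affect exactness: adding suitable node potential differences to $\hat c$ makes all scenarios positive and leaves all regrets unchanged.

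Two paths $x,y$ visit their common nodes in the same order. Between consecutive common nodes they either coincide or form an undirected cycle. The set $I(x,y)$ consists of the paths obtained by choosing one side of each cycle, and $x,y$ are adjacent exactly when there is one cycle.

We call a path adjacent to $z$ a *detour* of $z$. Two detours *overlap* if some arc of $z$ is used by neither.

**Theorem 6.** *$(\mathcal X,Q)$ is exact if and only if the following hold for every path $z$ and all distinct detours $x,y$ of $z$.*

- (P1) *If $x,y$ do not overlap, then $\langle x-z,y-z\rangle=0$.*
- (P2) *If they overlap, then the two longest sides of the triangle $x,y,z$ are equal.*

*Proof.* Write $e=x-z$ and $g=y-z$. Condition (P2) gives $\|e-g\|\le\max\{\|e\|,\|g\|\}$, that is, $2\langle e,g\rangle\ge\min\{\|e\|^2,\|g\|^2\}>0$. Under (P1) and (P2), detours are therefore orthogonal exactly when they do not overlap. Conditions (L1) and (L2) follow.

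Now let $(\mathcal X,Q)$ be exact. If $x,y$ do not overlap, then $z\in I(x,y)$, and (P1) follows from Corollary 2(a). If they overlap and are adjacent, (P2) is Corollary 2(b).

Suppose that they overlap and are not adjacent. The two bypassed segments of $z$ form a single subpath, and each of its inner nodes is missed by $x$ or by $y$. So between the ends of this subpath, $x$ and $y$ meet only at nodes off $z$. Switching between $x$ and $y$ at these nodes gives a path that leaves $z$ once and returns once. Thus all paths in $I(x,y)$ are adjacent to $z$.

By (E), some $w\in I(x,y)$ has $\|z-w\|\ge\|x-y\|$. By Corollary 2(a), $I(x,y)$ lies on the sphere with diameter $xy$. Antipodal paths in it differ on at least two cycles, so adjacent ones have distance less than $\|x-y\|$. Corollary 2(b) now gives $\|z-w'\|=\|z-w\|$ for each neighbor $w'$ of $w$ in $I(x,y)$. By connectivity,
$$\|z-x\|=\|z-y\|\ge\|x-y\|.\tag{3}$$
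This proves (P2). ∎

The existence of an exact ellipsoid depends on the graph. Part (b) below includes the larger test graphs of [CG16a].

**Corollary 3.**

- (a) *Every two-terminal series-parallel digraph admits an exact $Q$.*
- (b) *A complete layered graph with at least four layers, each of at least two nodes, admits none.*

*Proof.* (a) We use induction, starting from a single arc. For a series composition, take the block diagonal matrix and apply (E) in each part.

For a parallel composition, the two path sets $\mathcal X_1,\mathcal X_2$ lie on spheres with centers $m_1,m_2$ in their affine hulls. The direction spaces of these hulls and the vector $m_1-m_2$ are linearly independent. Keep the given inner products on the two spaces, declare the three parts orthogonal, make $m_1-m_2$ very long, and extend the inner product to $\mathbb R^n$. All distances between $\mathcal X_1$ and $\mathcal X_2$ are then equal and exceed all other distances. Condition (E) holds by induction if $a,b,x$ lie in one part, and with $z\in\{a,b\}$ otherwise.

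(b) Label two nodes in each of the first four layers by 0 and 1, and fix the rest of the path. Let $P_\sigma$ be the path with label string $\sigma$. Apply (3) with $z=P_{0100}$, $x=P_{0000}$ and $y=P_{1010}$, and then use (P1). This gives
$$\|P_{0100}-P_{0000}\|\ge\|P_{1010}-P_{0000}\|>\|P_{0010}-P_{0000}\|.$$
Reversing the strings gives the opposite strict inequality, a contradiction. ∎

Solving the minmax regret shortest path problem is NP-hard even when $\mathcal U$ is a ball [CG16a, Theorem 8]. Exactness is a statement about all $\hat c$ and exponentially many paths, but it can be decided efficiently.

**Theorem 7.** *Given an acyclic digraph and a rational vector $d>0$, one can decide in polynomial time whether $(\mathcal X,\operatorname{diag}(d))$ is exact.*

*Proof.* The moves of non-overlapping detours have disjoint supports, so (P1) always holds.

For three paths $x,y,z$, let $\alpha_x$ be the total $d$-weight of the coordinates in which $x$ differs from both other paths. Define $\alpha_y$ and $\alpha_z$ likewise. The squared side lengths are the pairwise sums of these three numbers. So (P2) says that the two smallest are equal, or equivalently
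$$(\alpha_x-\alpha_z,\ \alpha_y-\alpha_z)\in T,\tag{4}$$
where $T$ is the union of the rays generated by $(1,0)$, $(0,1)$ and $(-1,-1)$. Note that (4) also holds if $x=y$.

We encode the triples as paths in an auxiliary acyclic graph $H$. Three tokens start at $s$. In each step, the tokens on the topologically earliest occupied node advance by one arc each. Tokens that visit the same node thus leave it in the same step, and each step determines its contribution to the vector in (4).

A node of $H$ records the three positions. It also records whether each of $x$ and $y$ is before, on or after its detour, and whether $z$ has used an arc alone. Hence $H$ has polynomial size, and its source–sink paths correspond to the triples in which $x,y$ are overlapping detours of $z$. Delete all nodes that lie on no source–sink path, and accept if nothing remains. We have to test whether all path sums in $H$ lie in $T$.

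Process the nodes $v$ of $H$ in topological order, starting with $\{0\}$ at the source:

1. Form a set $L_v\subseteq\mathbb Q^2$ by adding the vector of each incoming arc to the points stored at its tail.
2. While $L_v$ contains five collinear points, delete the middle one.
3. Reject if more than 12 points remain.

At the sink, accept if and only if the stored set lies in $T$. This takes polynomial time.

For correctness, suppose four distinct collinear points lie in $T$. Two of them lie on the same ray, and the line through this ray meets $T$ only in the ray. So the convex hull of the four points lies in $T$. Consequently, for every $r\in\mathbb R^2$, a deletion does not change whether $L_v+r\subseteq T$.

Let $A_v$ be the set of all path sums from the source to $v$. By induction, $L_v+r\subseteq T$ if and only if $A_v+r\subseteq T$, for every $r$. This justifies the final test. If all source–sink sums lie in $T$, then $L_v+r\subseteq T$ for the sum $r$ of any path from $v$ to the sink. Each ray then holds at most four points of $L_v+r$, so step 3 never rejects wrongly. ∎

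Table 1 collects the results of this section.

| Problem | Intervals or axis-parallel ellipsoid | General ellipsoid |
|---|---|---|
| Unconstrained | always [CG16a] | iff $Q$ is diagonal (Thm. 3) |
| Selection | iff $d_1=\dots=d_{n-1}\le d_n$ (Thm. 4) | iff (L1) and (L2) hold (Thm. 2) |
| Assignment, $N\ge3$ | never (Thm. 5) | never (Thm. 5) |
| Acyclic shortest path | polynomial test (Thm. 7) | iff (P1) and (P2) hold (Thm. 6) |

*Table 1: When the midpoint solution is optimal for every $\hat c$.*

## 4 Conclusion

We characterized the combinatorial problems and full-dimensional ellipsoids for which the midpoint solution always minimizes the regret. One exchange condition decides the question, and it gives the same answer for intervals as for axis-parallel ellipsoids. Where it holds, one nominal optimization replaces the whole scenario relaxation procedure. Where it fails, there is a center at which two nominally optimal solutions have different regret.

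Three questions remain open. Our proof uses positive definiteness in Lemma 2, so degenerate ellipsoids need a separate treatment. We do not know the corresponding characterization for $\Gamma$-uncertainty sets. Finally, we do not know whether the polynomial test for shortest paths extends to non-diagonal matrices $Q$.

## References

[CG16a] A. Chassein and M. Goerigk. Min-max regret problems with ellipsoidal uncertainty sets. arXiv:1606.01180, 2016.

[CG16b] A. Chassein and M. Goerigk. Variable-sized uncertainty and inverse problems in robust optimization. arXiv:1606.07380, 2016.

[CG16c] A. Chassein and M. Goerigk. Compromise solutions for robust combinatorial optimization with variable-sized uncertainty. arXiv:1610.05127, 2016.

[Con12] E. Conde. On a constant factor approximation for minmax regret problems using a symmetry point scenario. *European Journal of Operational Research* 219:452–457, 2012.

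[ES86] H. Edelsbrunner and R. Seidel. Voronoi diagrams and arrangements. *Discrete & Computational Geometry* 1:25–44, 1986.

[KZ06] A. Kasperski and P. Zieliński. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Information Processing Letters* 97:177–180, 2006.

[KZ26] A. Kasperski and P. Zieliński. Inapproximability of minmax regret optimization problems with interval costs. arXiv:2612.24935, 2026.

[Lem85] A. J. Lemin. Isometric embedding of isosceles (non-Archimedean) spaces in Euclidean spaces. *Soviet Mathematics Doklady* 32:740–744, 1985.

[NP81] D. Naddef and W. R. Pulleyblank. Hamiltonicity and combinatorial polyhedra. *Journal of Combinatorial Theory, Series B* 31:297–312, 1981.

[Zie95] G. M. Ziegler. *Lectures on Polytopes*. Springer, 1995.
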